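# The Price of Subtracting Standard Deviations at Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm Adaptive Bandit FPL (AB-FPL) of Kujala and Elomaa lowers each cost estimate by a multiple of a bound on its standard deviation. We determine what this correction can achieve against an adaptive adversary, for any fixed number $k\ge2$ of levers. First, AB-FPL with its multiplier $\lambda\sqrt{\ln t}$ does not have the stated $O(\sqrt{T\ln T})$ regret. Its worst-case expected regret is $\Theta((T/\ln T)^{3/4})$, and a fixed cost sequence forces this much. Second, retuning cannot restore the bound when the horizon is unknown. For monotone parameter schedules with a slowly growing multiplier shared by all levers, the best regret is $(T/\ln T)^{2/3}$ up to a factor $O(\ln\ln T)$, the lower bound holding for infinitely many $T$. Third, for a known horizon, constant parameters and a multiplier at most $T^{1/10}$, the best regret is $(\kappa_k+o(1))\sqrt{T\ln T/2}$, where $\kappa_k\sim\sqrt k$ is the value of a variational problem. The last two results also hold when the same correction is applied to exponential weights or to the 1/2-Tsallis entropy.

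## 1 Introduction

A gambler who sees only the cost of the pulled lever must estimate the costs of the others. Following the perturbed leader (FPL) on unbiased estimates gives regret $O(\sqrt T)$ against an oblivious adversary [2]. An adaptive adversary, however, can exploit the variance of these estimates [3]. Kujala and Elomaa [1] proposed a natural remedy. Their algorithm AB-FPL subtracts $\lambda\sigma_{i,t}\sqrt{\ln t}$ from the cumulative estimate of lever $i$, where $\sigma_{i,t}^2$ bounds the accumulated variance. Their Theorem 1 states an expected regret with leading term $5\sqrt{kT\ln T}$, and they ask which constant factors are achievable.

We show that this theorem is false as stated. A lever that has been neglected for a long time has $\sigma_{i,t}\approx T^{3/4}$. When it returns to the lead, its correction keeps growing because $\sqrt{\ln t}$ does. The gambler then follows it even though it is the worst lever in every round.

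The failure is not an accident of tuning. Any multiplier must tend to infinity to keep the estimation noise in check, and the adversary can turn its growth into regret. We quantify this conflict, and we find the exact leading constant when a known horizon allows a constant multiplier. Table 1 summarizes the results.

**Table 1.** Expected regret with the standard deviation correction, for fixed $k$.

| Tuning | Lower bound | Upper bound |
|---|---|---|
| AB-FPL as published | $\Omega((T/\ln T)^{3/4})$, oblivious adversary | $O((T/\ln T)^{3/4})$ |
| Best monotone horizon-free schedule with a slowly growing multiplier | $(T/\ln T)^{2/3}/\ln\ln T$, infinitely often | $O((T/\ln T)^{2/3})$ |
| Best constant tuning for known $T$, multiplier at most $T^{1/10}$ | $(\kappa_k-o(1))\sqrt{T\ln T/2}$ | $(\kappa_k+o(1))\sqrt{T\ln T/2}$ |

These lower bounds concern the method, not the bandit problem itself. They separate confidence-width corrections from other known remedies, which achieve $O(\sqrt T)$ for fixed $k$.

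Section 2 fixes the model. Section 3 describes perturbed leaders through potentials and reviews earlier work. Section 4 states the theorems, Section 5 proves the lower bounds, and Section 6 concludes. The upper bounds are proved in Appendix A.

## 2 Multi-Armed Bandit Model

In round $t\le T$ the gambler draws a lever $\ell_t$ from a distribution $p_t$ with positive entries. Simultaneously the adversary picks $c_t\in[0,1]^k$. The gambler pays and observes $c_{\ell_t,t}$. An *adaptive* adversary knows the algorithm and the earlier pulls, whereas an *oblivious* one fixes all costs in advance.

Let $L$ be the gambler's total cost and $C_i$ that of lever $i$. We write $\mathcal R_T$ for the supremum of $\mathbf E(L-\min_iC_i)$ over adaptive adversaries. Throughout, $k\ge2$ is fixed and $T\to\infty$.

Write $x_{1:t}=\sum_{s\le t}x_s$ and $\Delta x_t=x_t-x_{t-1}$. The estimates, their errors and their widths are

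$$\hat c_{i,t}=\frac{c_{i,t}\mathbf 1\{\ell_t=i\}}{p_{i,t}},\qquad M_{i,t}=\hat c_{i,1:t}-c_{i,1:t},\qquad \sigma_{i,t}^2=\sum_{s\le t}\frac1{p_{i,s}}.$$

The process $M_{i,t}$ is a martingale whose conditional variances sum to at most $\sigma_{i,t}^2$. We abbreviate $M_i=M_{i,T}$. The gambler's cost in round $t$ equals $p_t\cdot\hat c_t$. The vector $\sigma_t$ is known before the pull, and

$$\Delta\sigma_{i,t}\le\frac1{p_{i,t}\sigma_{i,t}}\le\min\Big\{\frac1{\sqrt{p_{i,t}}},\frac1{p_{i,t}\sqrt t}\Big\}.\tag{1}$$

## 3 Perturbed Leaders and Their Potentials

FPL [4, 5] selects the lever minimizing $z_i+\mu_i$, where $z$ is a vector of scores and $\mu$ is random. Its selection probabilities form the gradient of $\mathbf E\min_i(z_i+\mu_i)$; see [6]. We need only a few properties of this function.

Let $\Phi:\mathbb R^k\to\mathbb R$ be symmetric, concave and twice continuously differentiable, with gradient $w$. Let $e_i$ denote the unit vectors. We call $\Phi$ *regular* if there is a constant $m$ such that:

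- (P1) $\min_iz_i-m\le\Phi(z)\le\min_iz_i$;
- (P2) $w_i(z')\le e^{m\|z'-z\|_1}w_i(z)$;
- (P3) $\partial w_i/\partial z_i<0$;
- (P4) $w_i(he_i)\le m/h^2$ for $h>0$.

The two-sided exponential perturbations of AB-FPL give a regular potential. For them (P2) holds with constant 1, by shifting the density. Exponential weights, with potential $-\ln\sum_ie^{-z_i}$, is also regular. So is the 1/2-Tsallis potential $\min_p\{p\cdot z-2\sum_i\sqrt{p_i}+2\}$, where $p$ ranges over probability vectors.

Concavity and (P1) imply that $w(z)$ is a probability vector, that $\Phi(z+s\mathbf 1)=\Phi(z)+s$, and that

$$0\le w(z)\cdot z-\min_iz_i\le w(z)\cdot z-\Phi(z)\le m.\tag{2}$$

Hence the derivative of $\Phi(\epsilon z)/\epsilon$ with respect to $1/\epsilon$ lies in $[-m,0]$.

### 3.1 Earlier Work

Dani and Hayes [3] showed that uncorrected EXP3 has expected regret $\Omega(T^{2/3})$ against an adaptive adversary, for every tuning. This is the closest earlier lower bound. Their adversary uses feedback to hold the probability of one lever low, and we borrow this idea. We know of no earlier lower bound specific to the correction of [1], which was designed to defeat that adversary.

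Other remedies are known to work. Corrections proportional to the *variance* [7, 8] give expected regret $O(\sqrt{kT\ln k})$ [9], and implicit exploration does so without knowing $T$ [10]. Bacchiocchi, Cesari and Colomboni [11] proved a high-probability lower bound of this order. Lee et al. [12] use increasing learning rates in place of a correction. In stochastic bandits, a confidence width times $\sqrt{\ln t}$ is the standard horizon-free choice [13]. Our results show that this choice does not carry over to the adversarial algorithms studied here.

We also use three known techniques: lower bounds on a leader's cost through its potential [14, 15], exponential drift arguments [16], and self-normalized martingale bounds [17].

## 4 Corrected Leaders

Table 2 gives the family of algorithms that we study.

**Table 2.** The corrected leader.

> The parameters are a regular $\Phi$, nonincreasing $\epsilon_t>0$ and $\gamma_t\in[0,1]$, and nondecreasing multipliers $\beta_t\ge0$.
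>
> Maintain the corrections $b_t=\beta_t\sigma_t$ and the scores $z_t=\hat c_{1:t}-b_t$.
>
> In round $t$, draw a lever from $p_t=(1-\gamma_t)\,w(\epsilon_tz_{t-1})+(\gamma_t/k)\mathbf 1$.

AB-FPL is the member with two-sided exponential perturbations and

$$\epsilon_t=\epsilon=\frac{\sqrt{\ln T}}{3\sqrt{kT}},\qquad\gamma_t=k\epsilon,\qquad\beta_t=\lambda\sqrt{\ln t},\qquad\lambda^2=1+\sqrt{2/k}.$$

Here we follow the text and the proof in [1], which subtract the correction from the cumulative estimate. The pseudocode there has $\ln(t+1)$ in place of $\ln t$. This change does not affect our conclusions.

**Theorem 1.** *AB-FPL has $\mathcal R_T=\Theta((T/\ln T)^{3/4})$. The lower bound holds on a fixed cost sequence in which all levers but one always cost zero.*

The faulty step in [1] is the first inequality of its Section 5.1. That inequality is equivalent to $\sigma_{i,t}^2/\ln t$ being nondecreasing, which fails when a neglected lever regains constant probability.

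**Theorem 2.** *Fix a regular $\Phi$. Suppose that the schedules in Table 2 do not depend on $T$ and that $\Delta\beta_t=O(t^{-9/10})$. Then*

$$\mathcal R_T>\frac{(T/\ln T)^{2/3}}{\ln\ln T}\quad\text{for infinitely many }T.$$

*Some such schedules achieve $\mathcal R_T=O((T/\ln T)^{2/3})$.*

The next theorem needs a constant. For a step function $\pi$ from $[0,1]$ to positive probability vectors, put

$$v_j(s)=\int_0^s\frac{dr}{\pi_j(r)},\qquad F(\pi)=\frac12\sum_j\int_0^1\frac{ds}{\sqrt{v_j(s)}}-\sqrt{v_1(1)},\qquad\kappa_k=\sup_\pi F(\pi).$$

Cauchy–Schwarz gives $v_j(s)\ge s^2/\int_0^s\pi_j$, and then $\sum_jv_j(s)^{-1/2}\le\sqrt{k/s}$. Thus $\kappa_k\le\sqrt k$. A constant $\pi$ with $\pi_1=\alpha$ and all other entries equal has

$$F(\pi)=\sqrt\alpha+\sqrt{(k-1)(1-\alpha)}-1/\sqrt\alpha.$$

Taking $\alpha=k^{-1/3}$ shows that $\kappa_k>0$ and that $\kappa_k/\sqrt k\to1$.

For a run of the gambler, let $\pi(s)=p_{\lceil sT\rceil}$. Then $\sigma_{j,t}^2=Tv_j(t/T)$, and the sum $J=\sum_tp_t\cdot\Delta\sigma_t$ satisfies

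$$J-\sigma_{1,T}=F(\pi)\sqrt T,\qquad J\le\sqrt{kT}.\tag{3}$$

**Theorem 3.** *Fix a regular $\Phi$, and let $\epsilon,\gamma,\beta$ depend on $T$ but not on $t$.*

1. *The infimum of $\mathcal R_T$ over all $\epsilon,\gamma$ and $\beta\le T^{1/10}$ is $(\kappa_k+o(1))\sqrt{T\ln T/2}$.*
2. *If $\beta=\lambda\sqrt{\ln T}$ for a fixed $0\le\lambda<1/\sqrt2$, the infimum over $\epsilon,\gamma$ is $T^{(2-\lambda^2)/3+o(1)}$.*

Theorem 2 relies on the multiplier being shared by all levers. Giving each lever its own multiplier restores the bound claimed in [1], even without knowledge of $T$.

**Proposition 1.** *For a regular $\Phi$, take $\gamma_t=k\epsilon_t=1/(2\sqrt t)$ and replace the correction by $b_{i,t}=\sigma_{i,t}\sqrt{\ln(1+\sigma_{i,t}^2)}$. Then $\mathcal R_T\le(1+o(1))\sqrt{3kT\ln T/2}$.*

## 5 Proofs for the Lower Bounds

Section 5.1 treats AB-FPL directly. The general bounds then take four steps.

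1. Small regret restricts $\epsilon_t$ and $\gamma_t$ (Section 5.2).
2. Under these restrictions, the adversary can steer the scores along a prescribed path (Section 5.3).
3. A path on which one lever is first neglected and then restored shows that $\beta_t$ must be both large and nearly constant (Section 5.4).
4. These requirements conflict for an unknown horizon. For a known one, they lead to the leading constant (Section 5.5).

### 5.1 A Fixed Sequence for AB-FPL

Put

$$K=\Big\lfloor\frac\lambda{10}\sqrt{T\ln T/\epsilon}\Big\rfloor,\qquad\rho=\frac K{24T\ln T},\qquad Y=\frac{2\ln T}\epsilon.$$

Up to logarithms, these are $T^{3/4}$, $T^{-1/4}$ and $T^{1/2}$. Lever 2 costs 1 in the first $K$ rounds and $\rho$ afterwards. All other levers cost zero, so they share their scores and widths.

Write $x_t=\hat c_{2,1:t}$ and $D_t=\sigma_{2,t}-\sigma_{1,t}$. The score gap is

$$y_t=z_{2,t}-z_{1,t}=x_t-\beta_tD_t.$$

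All probabilities are at least $\epsilon$. Symmetry, (P2) and the exponential tails give, respectively:

- if $y_{t-1}\ge0$, then $p_{1,t}\ge1/k$;
- if $y_{t-1}\le1/\epsilon$, then $p_{2,t}\ge1/(ek)$;
- if $y_{t-1}\ge Y$, then $p_{2,t}\le\epsilon+1/T\le2\epsilon$.

With probability $1-o(1)$ we have $K/2\le x_K\le2K$ and

$$x_t-x_s\le2\rho(t-s)+3\rho\ln T/\epsilon\qquad(K\le s\le t\le T).\tag{4}$$

The first claim follows from Chebyshev's inequality, since $x_K$ has variance at most $K/\epsilon$. For the second, note that $\xi_t=\epsilon\hat c_{2,t}/\rho$ lies in $[0,1]$ and has conditional mean $\epsilon$ when $t>K$. So $e^{\xi_t}$ has conditional mean at most $e^{2\epsilon}$. Markov's inequality and a union bound over $s,t$ give (4). We work on this event, on which $x_t\le3K$ throughout.

*Lever 2 catches up.* We claim that $y_{t_0}<Y$ for some $t_0\in[K,T/2]$. Otherwise, at $t=\lfloor T/2\rfloor$ we would have

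$$\sigma_{2,t}^2\ge\frac{t-K}{2\epsilon},\qquad\sigma_{1,t}^2\le\frac K\epsilon+kT.$$

This gives $\beta_tD_t\ge(5-o(1))K>x_t$, a contradiction.

*Lever 2 stays near the lead or ahead.* Fix $t\ge3T/4$. Let $s$ be the last time in $[t_0,t]$ with $y_s<0$, or $s=t_0$ if there is none. In both cases $y_s<Y$, so $\beta_sD_s\ge K/3$. Also,

$$\frac{\beta_t-\beta_s}{\beta_s}\ge\frac{\beta_t^2-\beta_s^2}{2\beta_t^2}=\frac{\ln(t/s)}{2\ln t}\ge\frac{t-s}{2T\ln T}.$$

Therefore $(\beta_t-\beta_s)D_s\ge4\rho(t-s)$.

Lever 1 has probability at least $1/k$ in rounds $s+2,\dots,t$. By (1),

$$\beta_t(D_s-D_t)\le\beta_T\big(\epsilon^{-1/2}+k(t-s)/\sqrt K\big)\le o(1/\epsilon)+\rho(t-s).$$

Combining the last two bounds with (4) gives

$$y_t\le y_s-\rho(t-s)+o(1/\epsilon).$$

Either $y_s<0$, or $s=t_0$ and $\rho(t-s)\ge\rho T/4\ge Y$. In both cases $y_t\le1/\epsilon$, so $p_{2,t+1}\ge1/(ek)$.

The best lever costs nothing. The expected regret is thus at least

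$$(1-o(1))\frac{\rho T}{4ek}=\Omega\big((T/\ln T)^{3/4}\big).\qquad\blacksquare$$

### 5.2 Bounds on the Parameters

For the rest of Section 5, assume $\beta_T=O(T^{1/10})$ and $\Delta\beta_t=O(t^{-9/10})$ for $t\ge2$. Put $n=\lfloor T/8\rfloor$. In Lemmas 1–3, $R$ is any number such that

$$\max\big\{\mathcal R_T,\ (1+\beta_T)\sqrt T\ln^4T\big\}\le R\le T^{9/10}.\tag{5}$$

All asymptotic estimates are uniform over tunings that meet these conditions. As long as all costs have been zero, the scores are equal and $p_t$ is uniform.

**Lemma 1.** *We have $\gamma_n=O(R/T)$, $\epsilon_n=O(R/T)$ and $1/\epsilon_{6n}=O(R)$.*

*Proof.* The costs $(0,1,\dots,1)$ give $R\ge t\gamma_t/2$ for each $t\le T$. This proves the first claim. It also shows that $\gamma_t\le1/4$ for $t\ge n/2$.

For the second claim, charge 1 in every round to a most probable lever $i$, and zero to the others. Let $U_t=\|p_t-\mathbf 1/k\|_\infty$, which is at most $k(p_{i,t}-1/k)$. Comparing the gambler with the average lever gives $\mathbf E\sum_tU_t\le kR$.

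By (2), the set of $z$ with $\min_jw_j(z)\ge1/(2k)$ is compact modulo $\mathbf 1$. On this set, (P3) gives

$$w_i(z)-w_i(z+se_i)=\Omega(\min\{s,1\})\qquad(s>0).$$

Let $n/2\le t<n$, and suppose $U_t\le1/(4k)$. The next score vector is either $z'$ or $z'+e_i/p_{i,t}$, where $z'$ is known before the pull. Each case has probability $\Omega(1)$. Either $z'$ leads to $U_{t+1}>1/(4k)$, or the two possible values of $p_{i,t+1}$ differ by $\Omega(\min\{\epsilon_n,1\})$. Thus in all cases

$$\mathbf E(U_t+U_{t+1})=\Omega(\min\{\epsilon_n,1\}).$$

Summing over $t$ proves the second claim, since $R=o(T)$.

For the third claim, use zero costs for $6n$ rounds and then $(0,1,\dots,1)$. While all probabilities are at least $1/(2k)$, each score changes by $O(1)$ per round. By (P2), this lasts for $\Omega(\min\{1/\epsilon_{6n},n\})$ rounds. Each of them adds at least $1/4$ to the expected regret. ∎

### 5.3 Steering the Scores

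We can write $p_t=\nabla\Phi_t(z_{t-1})$, where

$$\Phi_t(z)=(1-\gamma_t)\frac{\Phi(\epsilon_tz)}{\epsilon_t}+\frac{\gamma_t}k\sum_jz_j.$$

These functions are concave. By (2) and (P1), they are nonincreasing in $t$.

Fix $\delta\in(0,1/10)$ and a cost scale $\nu\in\{1,\ln^{-2}T\}$. Put

$$\theta=\frac{\nu R\ln^2T}T,\qquad W=\frac T{R\sqrt{\ln T}}=o(\sqrt T).$$

Take times $t_0<t_1\le T$ with $t_0=\Omega(T)$ and $\epsilon_{t_0}=O(R/T)$. A *route* is a fixed sequence $g_{t_0},\dots,g_{t_1}\in\mathbb R^k$ such that:

- $g_{t_0}=g_{t_1}=0$;
- $\|\Delta g_t\|_\infty\le\nu\delta/2$;
- every entry of $q_t=\nabla\Phi_t(g_{t-1})$ is at least $\theta$.

The adversary follows a route in this way. It uses zero costs through round $t_0$ and then aims at

$$r_t=z_{t_0}+\nu(1-\delta)(t-t_0)\mathbf 1+g_t.$$

In each *active* round it charges $\nu$ to every lever with $z_{j,t-1}\le r_{j,t-1}$, and zero to the others. It *fails* if $\|z_t-r_t\|_\infty>W$. After failure, or after round $t_1$, it becomes inactive and uses zero costs.

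**Lemma 2.** *In active rounds $p_{j,t}=(1+o(1))q_{j,t}$ for all $j$. Failure has probability $T^{-\omega(1)}$. Moreover,*

$$\mathbf E(L-C_1)\ge\mathbf E\Big(\sum_{t\le t_1}p_t\cdot\Delta b_t-b_{1,t_1};\ \text{no failure}\Big)-\Gamma-o(\sqrt T),\tag{6}$$

*where $\Gamma=\Phi_1(0)-\Phi_{t_1}(0)\le m/\epsilon_{t_1}$. For constant parameters, $\Gamma=0$.*

*Proof.* The first claim follows from (P2), because $\epsilon_tW=o(1)$. In active rounds we therefore have $p_{j,t}\ge\theta/2$ and $\sigma_{j,t}=O(T^{3/4})$. By (1) and (5),

$$0\le\Delta b_{j,t}\le\frac{2\beta_T}{\theta\sqrt t}+O(T^{-3/20})=o(\nu).$$

Let $X_t=z_{j,t}-r_{j,t}$. In an active round $|\Delta X_t|\le3\nu/\theta$, and its conditional second moment is $O(\nu^2/\theta)$. Its conditional mean is at least $\nu\delta/3$ if $X_{t-1}\le0$, and at most $-\nu\delta/3$ otherwise.

Put $\zeta=c\theta/\nu$, with $c>0$ a small constant depending on $\delta$. If $|X_{t-1}|>3\nu/\theta$, the sign of $X$ cannot change. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then shows that $e^{\zeta|X_t|}$ does not increase in conditional mean. Otherwise $e^{\zeta|X_t|}\le e$. Hence $\mathbf Ee^{\zeta|X|}=O(T)$ at the last active round. Since $\zeta W=c\ln^{3/2}T$, Markov's inequality bounds the failure probability.

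Finally, concavity and the monotonicity of $\Phi_t$ in $t$ give

$$L-\sum_{t\le t_1}p_t\cdot\Delta b_t=\sum_{t\le t_1}p_t\cdot\Delta z_t\ge\Phi_{t_1}(z_{t_1})-\Phi_1(0)\ge\min_jz_{j,t_1}-\Gamma.$$

Without failure,

$$\min_jz_{j,t_1}\ge z_{1,t_1}-2W=C_1+M_1-b_{1,t_1}-2W.$$

We have $\mathbf EM_1=0$. Both $|M_1|$ and $|L-C_1|$ are polynomially bounded, so failure contributes only $o(1)$ to their expectations. This proves (6). ∎

### 5.4 Bounds on the Multiplier

**Lemma 3.** *For every fixed $\eta>0$,*

$$\text{(a)}\quad\beta_{6n}-\beta_{3n}=O\Big(\frac{R^{3/2}}T\Big),\qquad\text{(b)}\quad e^{-(1+\eta)\beta_{6n}^2/2}=O\Big(\frac{R^{3/2}\ln T}T\Big).$$

*Proof.* Let $h^*>0$ solve $w_2(h^*e_2)=\theta$. By (P4), $h^*=O(\theta^{-1/2})$. Take $t_0=n$, $t_1=6n$ and $g_t=h_te_2$, where $h_n=0$ and

$$h_t=\min\{h_{t-1}+\nu\delta/2,\ h^*/\epsilon_{t+1}\}\qquad(n<t\le2n).$$

After round $2n$, let $h_t$ decrease at speed $\nu\delta/2$ until it reaches zero.

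This is a route, with $q_{2,t}\ge\theta$ and $q_{j,t}\ge1/k$ for $j\ne2$. By Lemma 1,

$$\max_th_t=O(R/\sqrt\theta)=O(\sqrt{RT})=o(\nu n).$$

Hence all but $o(n)$ rounds of $(n,2n]$ satisfy $\epsilon_th_{t-1}=h^*$. Call these the *low* rounds. In them $q_{2,t}=\theta+O(R/T)$. From round $2n+o(n)$ on, $q_t$ is uniform.

Without failure, $b_{1,6n}=O(\beta_T\sqrt T)=O(R)$. Also $\Gamma=O(R)$, by Lemma 1.

*(a)* Take $\nu=\ln^{-2}T$, so that $\theta=R/T$. Without failure, the low rounds give $\sigma_{2,3n}=\Omega(T/\sqrt R)$. For $3n<t\le6n$ we have $p_{2,t}=\Omega(1)$ and $\Delta b_{2,t}\ge\sigma_{2,3n}\Delta\beta_t$. All terms of the sum in (6) are nonnegative, so

$$R\ge\Omega(T/\sqrt R)\,(\beta_{6n}-\beta_{3n})-O(R).$$

*(b)* Write $\beta=\beta_{6n}$. We may assume $\beta\le\sqrt{\ln T}$, since otherwise the claim follows from $R\ge\sqrt T$. Take $\nu=1$ and put

$$S=\sqrt{n/\theta}=\Theta\Big(\frac T{\sqrt R\ln T}\Big),\qquad A=\big((1+\delta)\beta+1\big)S.$$

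In active low rounds $p_{2,t}=(1+o(1))\theta$. In all active rounds $\sigma_{2,t}\le(1+o(1))S$. Without failure, the scores of levers 1 and 2 at time $6n$ differ by at most $2W$, so

$$C_1-C_2\ge M_2-(1+\delta)\beta S-2W-|M_1|.$$

The regret is at least $L-C_1+(C_1-C_2)^+$. By (6), $\mathbf E(L-C_1)\ge-O(R)$. Also $\mathbf E|M_1|=O(\sqrt T)$. It follows that

$$S\cdot\mathbf P(M_2\ge A,\ \text{no failure})=O(R).\tag{7}$$

We bound this probability by a change of measure. Put

$$u=\frac{A+S\sqrt{2/\delta}}{(1-2\delta)n}=o(1).$$

Define a law $\mathbf Q$ by changing the pull probabilities in those low rounds in which lever 2 is charged. There lever 2 is pulled with probability $(1+u)p_{2,t}$, and the other probabilities are scaled down proportionally. The estimates are still computed with $p_t$. Let $N_t$ count the changed rounds up to time $t$.

Under $\mathbf Q$, the process $M_{2,t}-uN_t$ is a martingale with variance at most $2S^2$. By Kolmogorov's inequality, it stays within $\pm S\sqrt{2/\delta}$ with probability at least $1-\delta$.

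Suppose that this happens and that there is no failure. Then $M_{2,2n}=o(n)$ and $\hat c_{2,1:2n}\ge(1-\delta)n-W$. Thus lever 2 is charged in at least $(1-\delta-o(1))n$ rounds of $(n,2n]$. Consequently $N_T\ge(1-2\delta)n$ and $M_2\ge A$. The event $E=\{M_2\ge A\text{ or failure}\}$ therefore has $\mathbf Q(E)\ge1-\delta$.

Each changed round contributes $(1+o(1))u^2\theta/2$ to the relative entropy. Hence

$$\mathrm{KL}(\mathbf Q\|\mathbf P)\le(1+o(1))\frac{(un/S)^2}2\le(1+O(\delta))\frac{\beta^2}2+O_\delta(1).$$

Data processing gives $\mathrm{KL}(\mathbf Q\|\mathbf P)\ge\mathbf Q(E)\ln(1/\mathbf P(E))-\ln2$. For $\delta$ small enough, we obtain

$$\mathbf P(E)=\Omega\big(e^{-(1+\eta)\beta^2/2}\big).$$

This is only polynomially small, so removing the failure event does not change its order. Now (7) proves (b). ∎

### 5.5 Completing the Proofs

*Lower bound in Theorem 2.* Suppose that $\mathcal R_T\le R=(T/\ln T)^{2/3}/\ln\ln T$ for all large $T$. The growth condition gives $\beta_T=O(T^{1/10})$, so (5) holds.

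Apply Lemma 3 with $T=2^l$. Part (a) gives

$$\beta_{6n}-\beta_{3n}=O\Big(\frac1{l\ln^{3/2}l}\Big).$$

These differences telescope and their bounds are summable, so $\beta_t$ is bounded. But the right-hand side of part (b) tends to zero, so $\beta_t$ is unbounded. This is a contradiction. ∎

*Lower bounds in Theorem 3.* Let $R$ be the maximum on the left of (5). We may assume $\mathcal R_T\le T^{9/10}$.

For part 2, Lemma 3(b) gives $R\ge T^{(2-\lambda^2)/3-o(1)}$. This exceeds the second term of the maximum, so it is a lower bound on $\mathcal R_T$.

For part 1, we may assume $\mathcal R_T\le\sqrt{kT\ln T}$. If $\beta\le\sqrt{\ln T}$, then $R=T^{1/2+o(1)}$, and Lemma 3(b) gives $e^{-(1+\eta)\beta^2/2}\le T^{-1/4+o(1)}$ for every $\eta>0$. So in all cases

$$\beta\ge(1-o(1))\sqrt{(\ln T)/2}.\tag{8}$$

Choose a step function $\pi$ with $F(\pi)$ arbitrarily close to $\kappa_k$. By dominated convergence, we may take $\pi$ uniform on a short initial interval. Let $t_0$ be the round at which that interval ends.

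Each value $q$ of $\pi$ equals $w(z)$ for some $z$. Indeed, $\Phi(z)-q\cdot z$ is invariant along $\mathbf 1$, and by (P1) it attains its maximum. Let the route stay at the corresponding points $z/\epsilon$, move between them along segments, and return to zero at $t_1=T$. By Lemma 1, the moves take $O(1/\epsilon)=o(T)$ rounds, and $\gamma=o(1)$.

Without failure, all probabilities are bounded below by a constant, and $p_t=\pi(t/T)+o(1)$ outside $o(T)$ rounds. By (3) and dominated convergence, $J-\sigma_{1,T}=(F(\pi)+o(1))\sqrt T$. Since $\Gamma=0$, inequality (6) gives

$$\mathcal R_T\ge(F(\pi)-o(1))\,\beta\sqrt T.$$

Together with (8), this completes the proof. ∎

## 6 Conclusion and Discussion

For a fixed number of levers, the standard deviation correction has two separate costs. Its size produces regret of order $\beta\sqrt{kT}$. Its growth produces regret proportional to the width of a neglected lever. The second cost invalidates the published bound for AB-FPL. It also keeps the horizon-free schedules of Theorem 2 within logarithmic factors of the $T^{2/3}$ rate that needs no correction. With a known horizon, the constant 5 can be lowered to $\kappa_k/\sqrt{2k}\le1/\sqrt2$, and the tunings of Theorem 3 cannot go further.

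The lower bounds do not cover restarts, data-dependent parameters, or lever-specific multipliers such as that of Proposition 1. The factor $\ln\ln T$ in Theorem 2 remains open, as does the case in which $k$ grows with $T$.

## References

1. Kujala, J., Elomaa, T.: Following the perturbed leader to gamble at multi-armed bandits. In: ALT (2007)
2. Kujala, J., Elomaa, T.: On following the perturbed leader in the bandit setting. In: ALT (2005)
3. Dani, V., Hayes, T.P.: How to beat the adaptive multi-armed bandit. arXiv:cs/0602053 (2006)
4. Hannan, J.: Approximation to Bayes risk in repeated play. In: Contributions to the Theory of Games, Volume 3 (1957)
5. Kalai, A., Vempala, S.: Efficient algorithms for online decision problems. Journal of Computer and System Sciences **71** (2005)
6. Abernethy, J., Lee, C., Sinha, A., Tewari, A.: Online linear optimization via smoothing. In: COLT (2014)
7. Auer, P.: Using upper confidence bounds for online learning. In: FOCS (2000)
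8. Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R.E.: The nonstochastic multiarmed bandit problem. SIAM Journal on Computing **32** (2002)
9. Bubeck, S., Cesa-Bianchi, N.: Regret analysis of stochastic and nonstochastic multi-armed bandit problems. Foundations and Trends in Machine Learning **5** (2012)
10. Neu, G.: Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In: NIPS (2015)
11. Bacchiocchi, F., Cesari, T., Colomboni, R.: An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231 (2026)
12. Lee, C.-W., Luo, H., Wei, C.-Y., Zhang, M.: Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. In: NeurIPS (2020)
13. Auer, P., Cesa-Bianchi, N., Fischer, P.: Finite-time analysis of the multiarmed bandit problem. Machine Learning **47** (2002)
14. Hutter, M., Poland, J.: Adaptive online prediction by following the perturbed leader. Journal of Machine Learning Research **6** (2005)
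15. Gofer, E., Mansour, Y.: Lower bounds on individual sequence regret. Machine Learning **103** (2016)
16. Hajek, B.: Hitting-time and occupation-time bounds implied by drift analysis with applications. Advances in Applied Probability **14** (1982)
17. de la Peña, V.H., Klass, M.J., Lai, T.L.: Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. Annals of Probability **32** (2004)

## A Proofs for the Upper Bounds

Put $a_t=\gamma_t/k$. Then $p_{i,t}\ge a_t$ and $\sigma_{i,t}\le\sqrt{t/a_t}$. For large $T$, every tuning below satisfies $\epsilon_t\le a_t\le1/(2k)$ and $a_T\ge1/(2k\sqrt T)$. Its correction is known before the pull, and

$$0\le\Delta b_{i,t}=O\Big(\sqrt{\ln(1/a_t)}\,\Delta\sigma_{i,t}+\sigma_{i,t}/t\Big).\tag{9}$$

**Lemma 4.** *Let $B=\sum_tp_t\cdot\Delta b_t$. Under the conditions above, against any adversary,*

$$\mathbf E(L-\min_iC_i)\le\mathbf E\max_i(B-b_{i,T}+M_i)+O\Big(\frac1{\epsilon_T}+\sum_t\gamma_t\Big).$$

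*Proof.* Let $d_t=\|\Delta b_t\|_1$. By (1) and (9), $a_td_t=O(1)$. Inequality (1) also gives

$$a_t(\Delta\sigma_{i,t})^2\le\frac{\sigma_{i,t}^2-\sigma_{i,t-1}^2}{\sigma_{i,t}^2},$$

and the right-hand sides sum to $O(\ln T)$. Since $a_t(\sigma_{i,t}/t)^2\le1/t$, we get $\sum_ta_td_t^2=O(\ln^2T)$.

Put $\Psi_t(z)=\Phi(\epsilon_tz)/\epsilon_t$ and $w_t=\nabla\Psi_t(z_{t-1})$. We have $w_t\cdot\hat c_t\le2$ and $\epsilon_t\|\Delta z_t\|_1=O(1)$. Integrating (P2) along the segment from $z_{t-1}$ to $z_t$ gives

$$w_t\cdot\Delta z_t\le\Psi_t(z_t)-\Psi_t(z_{t-1})+O\big(\epsilon_t(\|\hat c_t\|_1+d_t)(2+d_t)\big).$$

The error term has conditional mean $O(a_t(1+d_t)^2)$. By (2) and (P1), the potential differences sum to at most $\min_iz_{i,T}+m/\epsilon_T$. The lemma now follows from the three relations

$$z_{i,T}=C_i+M_i-b_{i,T},\qquad w_t\cdot\Delta b_t\le p_t\cdot\Delta b_t+\gamma_td_t,\qquad\mathbf EL\le\mathbf E\sum_tw_t\cdot\hat c_t+\sum_t\gamma_t.\qquad\blacksquare$$

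**Lemma 5.** *For $\beta\ge1$ and fixed $\eta\in(0,1)$,*

$$\mathbf E(M_i-\beta\sigma_{i,T})^+=O\Big(\sqrt T+\sqrt{T/a_T}\;e^{-(1-\eta)\beta^2/2}\Big).$$

*Proof.* Choose $\delta$ with $e^{3\delta}=1+\eta$, and let $0<u\le\delta a_T$. On $[0,\delta]$ we have $e^x\le1+x+e^\delta x^2/2$. Applying this to $u\hat c_{i,t}$ in each round shows that

$$Z_u=\exp\big(uM_i-e^\delta u^2\sigma_{i,T}^2/2\big)$$

has mean at most 1.

Cover the range of $\sigma_{i,T}$ by intervals $[s,e^\delta s]$, where $s=e^{\delta l}\sqrt T\le\sqrt{T/a_T}$ and $l=0,1,\dots$. On such an interval take $u=\min\{\beta/s,\delta a_T\}$. Since $x^+\le e^{ux}/u$,

$$(M_i-\beta\sigma_{i,T})^+\le u^{-1}Z_u\,e^{-(1-\eta)u\beta s/2}.$$

If $u=\beta/s$, the interval contributes at most $se^{-(1-\eta)\beta^2/2}$ to the expectation. These contributions form a geometric sum. Otherwise it contributes $O(\sqrt T)\exp(-\Omega(e^{\delta l}))$, and these contributions sum to $O(\sqrt T)$. ∎

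For a shared multiplier, (3) gives

$$B\le\beta_T\sqrt{kT}+\sum_{t\ge2}\Delta\beta_t\sqrt{t/a_t}.\tag{10}$$

*Upper bound in Theorem 1.* Here $a_t=\epsilon$ and $\Delta\beta_t=O(1/(t\sqrt{\ln t}))$. By (10),

$$B=O\Big(\sqrt{T/(\epsilon\ln T)}\Big)=O\big((T/\ln T)^{3/4}\big).$$

Since $\lambda>1$, Lemma 5 gives $\mathbf E(M_i-b_{i,T})^+=O(\sqrt T)$. Lemma 4 completes the proof. ∎

*Upper bound in Theorem 2.* Take

$$\beta_t=\sqrt{3\ln\ln(t+16)},\qquad\gamma_t=k\epsilon_t=\tfrac12\big(t\ln^2(t+2)\big)^{-1/3}.$$

Then $\Delta\beta_t=O(1/(t\ln t))$ and $\sqrt{t/a_t}=O(t^{2/3}\ln^{1/3}t)$. Both $\sum_t\gamma_t$ and the right-hand side of (10) are $O((T/\ln T)^{2/3})$. So is the bound of Lemma 5 with $\eta=1/3$. Now apply Lemma 4. ∎

*Upper bounds in Theorem 3.* For part 1, fix $\delta>0$ and put

$$\epsilon=\gamma/k=T^{-1/2},\quad\beta=(1+2\delta)\sqrt{\tfrac12\ln T},\quad\beta'=(1+\delta)\sqrt{\tfrac12\ln T},\quad H=\frac{1+2\delta}\delta\sqrt{kT}.$$

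Here $B=\beta J$. If $\sigma_{i,T}\le H$, then (3) and symmetry give

$$B-b_{i,T}+M_i\le\kappa_k\beta\sqrt T+|M_i|.$$

Stopping the martingale just before its width exceeds $H$ shows that $\mathbf E(|M_i|;\ \sigma_{i,T}\le H)\le H$.

If $\sigma_{i,T}>H$, then $(\beta-\beta')\sigma_{i,T}\ge\beta\sqrt{kT}\ge B$. Hence

$$B-b_{i,T}+M_i\le(M_i-\beta'\sigma_{i,T})^+,$$

which has expectation $O(\sqrt T)$ by Lemma 5 with $\eta$ small. Lemma 4 now gives $\mathcal R_T\le\kappa_k\beta\sqrt T+O_\delta(\sqrt T)$. Since $\delta$ is arbitrary, part 1 follows.

For part 2, take $\epsilon=T^{-1/2}$ and $\gamma/k=T^{-(1+\lambda^2)/3}$. Lemmas 4 and 5 and (10) give $\mathcal R_T\le T^{(2-\lambda^2)/3+o(1)}$. When $\lambda=0$, use $\mathbf E|M_i|\le\sqrt{T/a_T}$ in place of Lemma 5. ∎

*Proof of Proposition 1.* The derivative of $\sigma\sqrt{\ln(1+\sigma^2)}$ is at most $1+\sqrt{\ln(1+\sigma^2)}$. Since $\sigma_{i,t}^2\le2kt^{3/2}$, condition (9) holds, and (3) gives

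$$B\le(1+o(1))\sqrt{\tfrac32\ln T}\,\sqrt{kT}.$$

Also $b_{i,T}\ge\sigma_{i,T}\sqrt{\ln T}$, because $\sigma_{i,T}^2\ge T$. By Lemmas 4 and 5, all remaining terms are $O(\sqrt T)$. ∎
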